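# Near-optimal deterministic descent methods for composite problems with an arbitrary outer norm

Claude

*Autonomous unpublished manuscript*

We count the values and Jacobian–vector products that a deterministic method needs to find an ε-stationary point of $F=h\circ f$. Here $h$ is convex and Lipschitz in a given norm, and each component of $f$ has a bounded Lipschitz gradient. Arithmetic is not counted. With the problem constants normalized to one, we give a descent method that needs $O(\varepsilon^{-2}\sigma(\lceil1/\varepsilon\rceil)^{2/3})$ evaluations up to logarithms, where $\sigma$ is an index of the norm with $\sqrt M\le\sigma(M)\le M$. For every norm this is optimal up to logarithms, in high dimension, on penalty functions that average sufficiently many copies of the norm. For the maximum of $m$ functions in high dimension, the optimal count is $\varepsilon^{-2}\min\{m^{2/5},\varepsilon^{-2/3}\}$ up to powers of $\log m$.

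*Key words:* Composite Optimization, ε-Subdifferential, Exact Penalty Functions, Minimax Problems, Evaluation Complexity.

## 1. Introduction

This paper concerns the cost of computing an approximate stationary point of

$$F=h\circ f,\tag{1.1}$$

where $h$ is a known finite convex function on $\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^m$ is smooth. Exact penalty functions, minimax problems and nonlinear fitting problems all have this form. Burke [4] gave a convergence theory for a wide family of descent methods, including an ε-steepest descent method modelled on that of Bertsekas and Mitter [2], and he worked out the subproblems for the $\ell_1$ and $\ell_\infty$ penalty functions. His theory does not distinguish between the two norms. We show that they lead to different complexities, and we identify the property of a norm that is responsible.

By an *evaluation* we mean the computation of

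$$f(x),\qquad f'(x)d,\qquad f'(x)^Ty$$

for one triple $(x,d,y)$. Cartis, Gould and Toint [6] showed that $O(\varepsilon^{-2})$ full Jacobians suffice, each costing $\min\{m,n\}$ evaluations. Drusvyatskiy and Paquette [7] removed the dimension at the price of the bound $\varepsilon^{-3}$, up to logarithms. They assume only operator norm bounds and also count proximal operations. Thekumparampil, Jain, Netrapalli and Oh [18] obtained the same exponent for finite minimax problems. Lower bounds of order $\varepsilon^{-3}$ were recently proved for general nonconvex–concave minimax problems [14, 19].

We assume that each component of $f$ has a gradient of norm at most $G$ with Lipschitz constant $L$, and that $F(x_0)-\inf F\le\Delta$. To the normalized norm $\|\cdot\|_\nu$ in which $h$ is Lipschitz we attach an index $\sigma_\nu$. Theorem 5.3 shows that

$$\frac{L\Delta}{\varepsilon^2}\,\sigma_\nu(\lceil G/\varepsilon\rceil)^{2/3}\tag{1.2}$$

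evaluations suffice for small ε, up to logarithms. Thus the exponent is at most $8/3$ for every norm.

Our lower bounds apply to all deterministic methods, provided that ε is small, $L\Delta\le G^2$ and $n\ge(G/\varepsilon)^3$. Theorem 6.8 shows that (1.2) is necessary when the penalty term averages at least $(G/\varepsilon)^{5/3}$ copies of any given norm. Theorem 7.2 treats the standard problems for every $m$. Their complexity is $L\Delta/\varepsilon^2$ times the following factor.

| Problem | Factor | Sharp up to |
|---|---|---|
| normalized $\ell_1$ or $\ell_2$ penalty function | $\min\{m^{1/4},(G/\varepsilon)^{1/3}\}$ | constants |
| $\ell_\infty$ penalty function, finite minimax | $\min\{m^{2/5},(G/\varepsilon)^{2/3}\}$ | powers of $\log m$ |

The closest earlier work concerns a single matrix game over a simplex. Karmarkar, O'Carroll and Sidford [8, 9] solve such games with about $\varepsilon^{-2/3}$ products, and Kornowski and Shamir [11] prove a matching deterministic lower bound. For the minimax problem, the upper bound $\varepsilon^{-8/3}$ alone is what one gets by calling the algorithm of [9] at each iteration. We take from [8, 9] the principle that a product which makes no progress must improve a stored model of the matrix. We combine it with level projections as in [1], and with Broyden updates retained as $x$ moves, as in [3, 12]. The lower bounds use resisting oracles and chain functions [5, 11, 13], with linear chains placed inside a nonconvex one as in [17].

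Section 2 describes the outer iteration, and Section 3 introduces the index. Section 4 constructs the search directions, whose total cost is estimated in Section 5. Section 6 contains the lower bounds, and Section 7 treats particular norms.

Our notation follows [4, 16]. The norm $\|\cdot\|$ is Euclidean, $B_\nu^0$ is the polar of the unit ball of $\|\cdot\|_\nu$, and

$$\partial_\delta h(u):=\{y:h(v)\ge h(u)+\langle y,v-u\rangle-\delta\ \text{ for all }v\},$$

$$\partial_\delta F(x):=\{f'(x)^Ty:y\in\partial_\delta h(f(x))\}.$$

The set $\partial F:=\partial_0F$ is the Clarke subdifferential, and its support function is $F'(x;\cdot)$. The letters $c$ and $C$ denote positive absolute constants.

## 2. The model algorithm

A norm is *normalized* if $\max\{\|z\|_\nu:\|z\|_\infty\le1\}=1$. Our assumptions are

$$\begin{aligned}
&\text{(a) } h\text{ is convex and }|h(u)-h(v)|\le\|u-v\|_\nu\text{ for a normalized norm};\\
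&\text{(b) } \|\nabla f_i(x)\|\le G\text{ and }\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|\text{ for all }i,x,x';\\
&\text{(c) } F(x_0)-\inf F\le\Delta .
\end{aligned}\tag{2.1}$$

They imply that $\partial_\delta h(u)\subset B_\nu^0\subset\{y:\|y\|_1\le1\}$ and that

$$|F(x+d)-h(f(x)+f'(x)d)|\le\tfrac L2\|d\|^2.\tag{2.2}$$

Fix $\varepsilon>0$ and put $\delta:=\varepsilon^2/L$. We call $x$ *ε-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\varepsilon$. This is the measure in [4, Lemma 6.2.8]. The next lemma compares it with the gradient of the Moreau envelope, which is used in [7].

**2.3 Lemma.** *Let $x$ be ε-stationary, and let $\bar d$ minimize $F(x+d)+L\|d\|^2$. Then $\|\bar d\|<3\varepsilon/L$, and $-2L\bar d$ is an element of $\partial F(x+\bar d)$ of norm less than $6\varepsilon$.*

**Proof.** By (2.2), $F(x+d)\ge F(x)-\delta-\varepsilon\|d\|-\frac L2\|d\|^2$ for all $d$. Comparing $\bar d$ with $0$ gives $\frac L2\|\bar d\|^2\le\delta+\varepsilon\|\bar d\|$, so $\|\bar d\|\le(1+\sqrt3)\varepsilon/L$. The inclusion is the optimality condition for $\bar d$. □

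At the current point $x$, with $J:=f'(x)$, the model algorithm calls a procedure that either certifies ε-stationarity or returns $d$ and $Jd$ with

$$\|d\|\le1,\qquad\max\{\langle y,Jd\rangle:y\in\partial_\delta h(f(x))\}<-\varepsilon/2.\tag{2.4}$$

In the second case it moves to $x+\lambda d$, where $\lambda$ minimizes $h(f(x)+\lambda Jd)$ over $[0,\varepsilon/(2L)]$. In the language of [4], this is an approximate ε-steepest descent method whose casting function is the indicator of a ball.

**2.5 Lemma.** *Each step decreases $F$ by at least $\varepsilon^2/(8L)$. Hence the procedure is called at most $8L\Delta/\varepsilon^2+1$ times.*

**Proof.** By [16, Section 23], the maximum in (2.4) equals

$$\inf_{\lambda>0}\,[h(f(x)+\lambda Jd)-F(x)+\delta]/\lambda .$$

Thus $h(f(x)+\lambda Jd)-F(x)<-\delta-\lambda\varepsilon/2$ for some $\lambda>0$. If $\lambda\le\varepsilon/(2L)$, the model decreases by at least $\delta$. Otherwise, by convexity, it decreases by at least $\varepsilon^2/(4L)$ at the stepsize $\varepsilon/(2L)$. The error in (2.2) is at most $\varepsilon^2/(8L)$. □

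## 3. The index of a norm

**3.1 Definition.** For a normalized norm on $\mathbb R^m$ and an integer $M\ge1$, let

$$\sigma_\nu(M):=\max\Big\{\sum_{j=1}^M\|z^j\|_\nu:\ \sum_{j=1}^M(z^j_i)^2\le1\text{ for }i=1,\dots,m\Big\}.$$

The vectors $z^j$ may be viewed as the images of $M$ orthonormal steps under a Jacobian with rows of length at most one. The index is related to the 2-summing norm, and part (c) below is a variant of Pietsch's domination theorem [15].

**3.2 Lemma.** *Write $\sigma:=\sigma_\nu$ and $\beta:=\sigma(M)/M$.*

(a) *We have $\sqrt M\le\sigma(M)\le M$, and $\sigma(M)/M$ is nonincreasing in $M$.*

(b) *If a norm on a product space is a convex combination of normalized norms on the factors, then its index is the same convex combination of their indices.*

(c) *There are weights $p_i\ge1/m$ with $\sum_ip_i\le3\sigma(M)$ such that*

$$\sum_i\frac{y_i^2}{p_i+|y_i|}\le\beta\qquad\text{for all }y\in B_\nu^0.$$

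(d) *There are vectors $z^1,\dots,z^M$, feasible in Definition 3.1, with $\|z^j\|_\nu\ge\beta/2$ for every $j$.*

**Proof.** (a) Feasible vectors have $\|z^j\|_\nu\le1$. For the lower bound take $z^j=z/\sqrt M$, where $\|z\|_\infty=\|z\|_\nu=1$. Deleting the shortest of $M+1$ feasible vectors gives $\sigma(M)\ge\frac M{M+1}\sigma(M+1)$.

(b) The maximization separates over the factors.

(c) Write $\|z^j\|_\nu=\max\{\langle y^j,z^j\rangle:y^j\in B^0_\nu\}$ and maximize first over the $z^j$. This gives

$$\sigma(M)=\max\Big\{\sum_i\Big(\sum_{j=1}^M(y_i^j)^2\Big)^{1/2}:y^1,\dots,y^M\in B_\nu^0\Big\}.$$

Take a maximizer and put $a_i:=(\sum_j(y^j_i)^2)^{1/2}$ and $p_i:=2a_i+1/m$. Then $\sum_ip_i=2\sigma(M)+1$. Adjoining any $y\in B_\nu^0$ to the maximizer, we obtain

$$\sum_i\frac{y_i^2}{p_i+|y_i|}\le\sum_i\Big(\sqrt{a_i^2+y_i^2}-a_i\Big)\le\sigma(M+1)-\sigma(M)\le\beta .$$

(d) Take a maximizer in Definition 3.1. Replace $z^j$ by $n_j:=\lfloor4\|z^j\|_\nu^2/\beta^2\rfloor$ copies of $z^j/\sqrt{n_j}$, omitting it if $n_j=0$. The sums of squares do not increase, and each copy has norm at least $\beta/2$. Since $\sum_j\|z^j\|_\nu^2\ge M\beta^2$, there are at least $3M$ copies. Keep $M$ of them. □

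## 4. Search directions

Fix $M$ and the weights of Lemma 3.2(c). Put $s_i(y):=(p_i+|y_i|)^{1/2}$. Let $\omega$ be the separable convex function with $\omega(0)=0$, $\nabla\omega(0)=0$ and $\partial^2\omega/\partial y_i^2=s_i(y)^{-2}$, and set

$$\Omega:=(1+\log(1+m))\,\sigma_\nu(M)/M .$$

**4.1 Lemma.** (a) *We have $0\le\omega\le\Omega$ on $B_\nu^0$.*

(b) *If $y'$ minimizes $\omega$ over a convex set containing $y$, then*

$$\sum_i(s_i(y)-s_i(y'))^2\le\sum_i\frac{(y_i-y_i')^2}{\max\{s_i(y),s_i(y')\}^2}\le2(\omega(y)-\omega(y')).$$

**Proof.** (a) The $i$th term of $\omega(y)$ is at most $|y_i|\log(1+t)$, where $t:=|y_i|/p_i\le m$. Now use $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ and Lemma 3.2(c).

(b) The first inequality follows from $|s_i(y)^2-s_i(y')^2|\le|y_i-y'_i|$. The second follows from Taylor's formula and $\langle\nabla\omega(y'),y-y'\rangle\ge0$. □

The procedure uses an integer $N\ge1$ and a stored $m\times n$ matrix $A$, which it modifies.

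**4.2 Procedure.** Evaluate $f(x)$, and set $D_1:=\{d:\|d\|\le1\}$ and $Y_1:=\partial_\delta h(f(x))$. For each $j$, let $d^j$ minimize $\|\cdot\|$ on $D_j$ and let $y^j$ minimize $\omega$ on $Y_j$. Evaluate $Jd^1$ and $J^Ty^1$. Then perform the following *pass* for $j=1,2,\dots$.

(1) Find a saddle point $(\hat d^j,\hat y^j)$, minimizing in $d$ and maximizing in $y$, of the known function

$$\ell(d,y):=\langle J^Ty^j,d\rangle+\langle y-y^j,\,Jd^j+A(d-d^j)\rangle$$

over the compact convex sets

$$\hat D_j:=\{d\in D_j:\|d\|^2\le\|d^j\|^2+1/N\},\qquad \hat Y_j:=\{y\in Y_j:\omega(y)\le\omega(y^j)+\Omega/N\}.$$

(2) Evaluate $J\hat d^j$ and $J^T\hat y^j$, and set

$$D_{j+1}:=\{d\in D_j:\langle\hat y^j,Jd\rangle\le-\varepsilon\},\qquad Y_{j+1}:=\{y\in Y_j:\langle y,J\hat d^j\rangle\ge-\varepsilon/2\}.$$

If $D_{j+1}=\emptyset$, declare $x$ to be ε-stationary. Otherwise, if $Y_{j+1}=\emptyset$, return a convex combination of $\hat d^1,\dots,\hat d^j$ that satisfies (2.4).

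(3) Evaluate $Jd^{j+1}$ and $J^Ty^{j+1}$. Let $\Pi$ be the orthogonal projector onto the span of $\hat d^j-d^j$ and $d^{j+1}-d^j$. Replace $A$ by $A+(J-A)\Pi$, which requires no further evaluation.

A pass that reaches (3) is *complete*. A complete pass is *null* if $d^{j+1}\in\hat D_j$ and $y^{j+1}\in\hat Y_j$, and *serious* otherwise.

**4.3 Lemma.** (a) *Both exits in* (2) *are valid.*

(b) *A call contains at most $2N$ serious passes.*

(c) *Let pass $j$ be null, and let $E_i\in\mathbb R^n$ be the $i$th row of $E:=J-A$ before the update. If $w_i\ge s_i(y)^2$ for $y=y^j,\hat y^j,y^{j+1}$ and all $i$, then*

$$\sum_iw_i\|\Pi E_i\|^2\ge\frac{\varepsilon^2N^2}{32\,\Omega}.$$

**Proof.** (a) If $D_{j+1}=\emptyset$, then $\max_{y\in Y_1}\langle y,Jd\rangle>-\varepsilon$ for every $d\in D_1$. By the minimax theorem, $\|J^Ty\|\le\varepsilon$ for some $y\in Y_1$. If $Y_{j+1}=\emptyset$, compactness gives $\max_{y\in Y_1}\min_{l\le j}\langle y,J\hat d^l\rangle<-\varepsilon/2$. The minimax theorem then provides the required combination, which can be found from the known vectors $J\hat d^l$.

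(b) The sequences $\|d^j\|^2$ and $\omega(y^j)/\Omega$ are nondecreasing and lie in $[0,1]$. A serious pass increases one of them by more than $1/N$.

(c) We have $\ell(d,y)=\langle y,Jd\rangle-\langle y-y^j,E(d-d^j)\rangle$. Since the pass is null, the saddle point property gives $\ell(\hat d^j,y^{j+1})\le\ell(d^{j+1},\hat y^j)$. Together with the two cuts in (2), this yields

$$\varepsilon/2\le\langle y^{j+1}-y^j,E(\hat d^j-d^j)\rangle-\langle\hat y^j-y^j,E(d^{j+1}-d^j)\rangle .$$

Every $d\in\hat D_j$ satisfies $\|d-d^j\|^2\le\|d\|^2-\|d^j\|^2\le1/N$. By Lemma 4.1(b), $\sum_i(y_i-y_i^j)^2/w_i\le2\Omega/N$ for $y=\hat y^j$ and $y=y^{j+1}$. By the Cauchy–Schwarz inequality, each of the two terms is therefore at most

$$\frac{\sqrt{2\Omega}}{N}\Big(\sum_iw_i\|\Pi E_i\|^2\Big)^{1/2}$$

in absolute value. □

## 5. Convergence

A single call may contain many null passes, so we estimate their number over several calls. Group the calls into *cycles* of $M$ consecutive calls. Within a cycle, each call inherits the matrix $A$ from its predecessor.

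**5.1 Lemma.** *Suppose that every row of $f'(x)-A$ has norm at most $M\varepsilon$ at the start of a cycle, and that*

$$N^3>648\,(rM\Omega)^2,\qquad\text{where }r:=\lceil\log_2(3MN+2)\rceil.\tag{5.2}$$

*Then the cycle contains fewer than $3MN$ complete passes.*

**Proof.** Suppose not, and consider only the first $3MN$ complete passes. By Lemma 4.3(b), at least $MN$ of them are null. Let $w_i$ be the largest value of $s_i(y)^2$ over all the points $y^j,\hat y^j,y^{j+1}$ of these $3MN$ passes.

First consider a row $E_i$. An update subtracts $\|\Pi E_i\|^2$ from $\|E_i\|^2$, and a step in $x$ adds to $E_i$ a vector of norm at most $\varepsilon/2$. Let $S_i$ be the sum of the amounts subtracted so far. Then $(\|E_i\|^2+S_i)^{1/2}$ starts at no more than $M\varepsilon$, is unchanged by updates, and increases by at most $\varepsilon/2$ per step. Hence $S_i\le\frac94M^2\varepsilon^2$ throughout the cycle. Summing Lemma 4.3(c) over the null passes gives

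$$N^3\le72\,M\Omega\sum_iw_i .$$

It remains to bound $\sum_iw_i$. Consider one call, and put $y^0:=0$, the unconstrained minimizer of $\omega$. Since the sets $Y_j$ are nested, Lemma 4.1(b) gives

$$\sum_i(s_i(y^l)-s_i(y^j))^2\le2(\omega(y^l)-\omega(y^j))\qquad(0\le j\le l).$$

We apply the Rademacher–Menshov argument. All indices under consideration are less than $2^r$. Each interval $[0,j]$ is therefore a union of at most $r$ dyadic intervals, with lengths among $1,2,\dots,2^{r-1}$. Consequently $\max_j(s_i(y^j)-s_i(0))^2$ is at most $r$ times the sum of the squared increments of $s_i$ over all dyadic intervals within the call. After summation over $i$, the intervals of any one length contribute at most $2\Omega$. Thus

$$\sum_i\max_j\,(s_i(y^j)-s_i(0))^2\le2r^2\Omega .$$

Each pass also satisfies $\sum_i(s_i(\hat y^j)-s_i(y^j))^2\le2\Omega/N$, and $\sum_is_i(0)^2\le3\sigma_\nu(M)\le3M\Omega$. There are at most $M$ calls and $3MN$ passes. Since $r\ge3$, we obtain

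$$\sum_iw_i\le3\,(3M\Omega+2r^2M\Omega+6M\Omega)\le9r^2M\Omega .$$

Hence $N^3\le648(rM\Omega)^2$, contrary to (5.2). □

**5.3 Theorem.** *Assume* (2.1) *and let $M\ge1$ be an integer. Start each cycle with $A:=0$ if $M\ge G/\varepsilon$, and with $A:=f'(x)$ otherwise. Let $N$ be the least positive integer satisfying* (5.2). *Then the model algorithm finds an ε-stationary point with at most*

$$C\Big(\frac{L\Delta}{\varepsilon^2}+M\Big)\Big(\sigma_\nu(M)^{2/3}\log^{4/3}(2mM)+\frac mM\Big)$$

*evaluations. The term $m/M$ may be omitted if $M\ge G/\varepsilon$.*

*If $\|z\|_\nu^2\le\sum_i\mu_iz_i^2$ for all $z$, where $\mu$ is a positive probability vector, then another choice of $\omega$, $\Omega$ and $N$ removes the logarithmic factor.*

**Proof.** Both starting matrices satisfy the hypothesis of Lemma 5.1, and the second costs $m$ evaluations. A call uses two evaluations for each complete pass and three others. Apart from its start, a cycle therefore uses at most $9MN$ evaluations. By Lemma 2.5 there are at most $8L\Delta/(M\varepsilon^2)+1$ cycles. Since $M\Omega=(1+\log(1+m))\sigma_\nu(M)$ and $1\le\sigma_\nu(M)\le M$, the least solution of (5.2) satisfies $N\le C\sigma_\nu(M)^{2/3}\log^{4/3}(2mM)$.

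For the last assertion take $\omega(y):=\frac12\sum_iy_i^2/\mu_i$, $s_i\equiv\sqrt{\mu_i}$ and $\Omega:=\frac12$. Lemmas 4.1 and 4.3 remain valid. In the proof of Lemma 5.1 we now have $\sum_iw_i=1$, so any $N$ with $N^3>36M$ suffices. □

## 6. Lower bounds

Let $\mathscr E(h)$ be the least number of evaluations with which some deterministic method finds an ε-stationary point for every $f$ satisfying (2.1), with $x_0=0$. The method knows $h$ and all the constants, and it may query and output arbitrary points. We assume from now on that

$$\varepsilon\le c_0G,\qquad\varepsilon G\le L\Delta\le G^2,\qquad n\ge(G/\varepsilon)^3,\tag{6.1}$$

where $c_0<1$ is an absolute constant fixed below. We consider the penalty functions

$$h_P(z_0,z):=\tfrac12(z_0+P(z)),$$

where $P\le\|\cdot\|_\infty$ is a norm. The norm enters the argument through the following property.

**6.2 Definition.** An *$(M,N,\eta)$ hiding rule* for $P$ delivers on request, one at a time, the $K:=MN$ columns of a matrix $V$. Up to $4K$ vectors may be shown to the rule, interleaved arbitrarily with the requests. We require that

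(1) each column is orthogonal to all vectors shown before it was requested;

(2) each row of $V$ has Euclidean norm at most one;

(3) $P(V\alpha)\ge\eta|\bar\alpha_j|$ for all $\alpha\in\mathbb R^K$ and $j=1,\dots,M$, where $\bar\alpha_j$ is the mean of the $j$th group of $N$ consecutive entries of $\alpha$.

**6.3 Proposition.** *Assume* (6.1). *Let $0<\eta\le1$, let $M$ be an integer with $1\le M\le c_0G/\varepsilon$, and put $N:=\lfloor(\eta M)^{2/3}/64\rfloor$. If $N=0$, or if $P$ has an $(M,N,\eta)$ hiding rule, then*

$$\mathscr E(h_P)\ge c\,(\eta M)^{2/3}L\Delta/\varepsilon^2 .$$

We first construct the test functions. They consist of $T=3MW$ stages, arranged in $W$ *windows* of $3M$ consecutive stages, numbered $e=0,\dots,W-1$. Stage $t$ has a vector $w_t=(w_{t,0},\dots,w_{t,N_t})$ and a scalar *flag* $v_t$. There is also a scalar *clock* $s$. The variables are ordered as

$$\xi=(s,w_1,v_1,\dots,w_T,v_T).$$

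Write $w:=(w_1,\dots,w_T)$, $a_t:=w_{t,0}$ and $b_t:=w_{t,N_t}$.

Each window is either *long* or *short*. The middle $M$ stages of a long window have $N_t=N$, and the window carries a matrix $V_e$ satisfying (2) and (3). All other stages have $N_t=0$, so that $a_t=b_t$. If $N=0$, all windows are short.

For $N\ge1$ define $D:\mathbb R^{N+1}\to\mathbb R^N$ by $(Du)_j:=\kappa_ju_j-\kappa_{j-1}u_{j-1}$, where $\kappa_0=\kappa_N=N^{-1/2}$ and the other $\kappa_j$ equal one. Then $\|D\|\le2$, and the entries of $Du$ have mean $(u_N-u_0)/N^{3/2}$. The kernel of $D$ contains $(1,N^{-1/2},\dots,N^{-1/2},1)$, whose squared norm is at most $3$.

Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $0\le\Psi\le1$, with $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$.
- $\Phi(u)=u$ on $[-9,9]$, with $0\le\Phi'\le1$ and $|\Phi|\le10$.
- $\Theta$ is nonincreasing and bounded below, with $\Theta'(0)=0$ and $\Theta'=-1$ on $(-\infty,-1]\cup[1,2]$.
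- $\chi$ is convex, with $\chi'=-1$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$.
- $0\le\gamma\le1$ and $|\gamma'|\le2$, with $\gamma=1$ on $[1,2]$ and $\gamma=0$ outside $(0,3)$.

Let $H(w):=\frac12\|w\|^2$ for $\|w\|\le9$, and $H(w):=9\|w\|-\frac{81}2$ otherwise. Let $\bar w:=M\Phi(\|w\|/M)\,w/\|w\|$, which equals $w$ for $\|w\|\le9M$. With $v_0:=2$ and $v_{T+1}:=0$, define

$$\begin{aligned}
g_0(\xi):={}&H(w)+\chi(s)+\sum_{t=1}^T\Big\{\Lambda\Theta(v_t)-11\Psi(v_{t+1})\Phi(v_t)+\Psi(v_t)[\chi(s-t)-\chi(s-t+1)]\\
&\qquad\qquad-\Psi(v_{t-1})(1-\Psi(v_t))[7\Phi(a_t)+\Phi(b_t)\Phi(v_t)]\Big\},\\
g(\xi):={}&\frac M{72}\sum_{e\text{ long}}\gamma(s/M-3e)\,V_e\,(D\bar w_t)_{t=3eM+M+1}^{3eM+2M}.
\end{aligned}\tag{6.4}$$

Apart from $\Lambda\Theta'(v_t)$, the derivative $\partial g_0/\partial v_t$ is bounded by an absolute constant. We take $\Lambda$ to exceed that constant by one.

In this construction a raised flag pushes the next variable $a_t$. The constraints transmit the push to $b_t$, which raises the next flag. The clock follows the flags and switches on one window at a time, so that all windows can use the same constraint components.

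**6.5 Lemma.** *Put $\hat F:=g_0+P\circ g$. There is an absolute constant $C_0\ge1$ for which the following statements hold.*

(a) *The gradients of $g_0$ and of each component of $g$ have norm at most $C_0\max\{M,\sqrt T\}$ and Lipschitz constant $C_0$. Moreover, $\hat F(0)-\inf\hat F\le C_0T$.*

(b) *If $\xi$ is supported on the first $r\ge1$ coordinates, then $\nabla g_0(\xi)$ is supported on the first $r+1$.*

(c) *If $|v_T|<1$, then $\operatorname{dist}(0,\partial\hat F(\xi))\ge\frac12$.*

**Proof.** (a) The gradient of $H$ is bounded by $9$ and is 1-Lipschitz. The function $g_0-H$ involves at most $3T+1$ variables. Each variable other than $s$ occurs in at most three summands, and at any point at most two summands have a nonzero derivative involving $s$. Hence the partial derivatives of $g_0-H$, and the absolute row sums of its Hessian, are bounded. The function $\chi$ and the summands are uniformly bounded below, and $g(0)=0$. This gives the bound on $\hat F(0)-\inf\hat F$.

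At most one term of $g$ is nonzero at any point. A component of this term has the form $M\gamma(s/M-3e)\langle u,\bar w\rangle$ with $\|u\|\le1/36$. The map $w\mapsto\bar w$ and its first two derivatives are bounded by $CM$, $C$ and $C/M$. The product rule gives the remaining bounds. It also gives

$$\|\partial g/\partial s\|_\infty\le\tfrac12\qquad\text{when }\|w\|\le9.\tag{6.6}$$

(b) Consider a coordinate beyond the $(r+1)$st. This coordinate, its predecessor and all its successors vanish, so $H$ contributes nothing to the corresponding derivative. The contribution through $a_t$ has the factor $\Psi(v_{t-1})=0$, and the contribution through $b_t$ has the factor $\Phi(v_t)=0$. The derivative in $v_t$ vanishes because $\Theta'(0)=\Psi'(0)=\Psi(v_{t+1})=\Phi(b_t)=0$.

(c) Suppose not. Then $\hat F'(\xi;u)>-\frac12\|u\|$ for all $u\ne0$. We examine the variables in turn.

*The flags.* Since $g$ does not depend on them, $|\partial g_0/\partial v_t|<\frac12$. By the choice of $\Lambda$, either $v_t>2$ or $|v_t|<1$. In the second case

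$$\partial g_0/\partial v_t\le-11\Psi(v_{t+1})-\Psi(v_{t-1})\Phi(b_t),$$

which excludes $v_{t+1}>2$. Hence there is $\tau\le T$ with $v_t>2$ for $1\le t<\tau$ and $|v_t|<1$ for $t\ge\tau$. The same inequality at $t=\tau$ gives $b_\tau<\frac12$. With the flags held fixed, $\hat F$ equals a constant plus

$$H(w)-7\Phi(a_\tau)-v_\tau\Phi(b_\tau)+\chi(s-\tau+1)+P(g).$$

*The size of $w$.* Moving $w$ toward the origin does not increase $P(g)$. If $\|w\|\ge9$, the derivative of $\hat F$ in that unit direction is at most $-9+7+1=-1$. Hence $\|w\|<9$.

*The clock.* If $s\notin(\tau-1,\tau)$, then by (6.6) moving $s$ toward this interval decreases $\hat F$ at rate at least $\frac12$. Hence $s\in(\tau-1,\tau)$.

*Stage $\tau$.* If $N_\tau\ge1$, the factor $\gamma$ of its window now equals one. Property (3) and the inequality $\eta M\ge512N^{3/2}$ give

$$P(g)\ge\frac{\eta M}{72N^{3/2}}|a_\tau-b_\tau|\ge7|a_\tau-b_\tau| .$$

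The bound $P(g)\ge7|a_\tau-b_\tau|$ is trivial if $N_\tau=0$. With $s$ fixed, the function

$$Q(w):=\tfrac12\|w\|^2-7a_\tau-v_\tau b_\tau+P(g)$$

is strongly convex with modulus one on the ball $\|w\|<9$, and it differs there from $\hat F$ by a constant. At our point, $Q(w)\ge-(7+v_\tau)b_\tau\ge-4$.

Let $w^*$ vanish outside stage $\tau$. In that stage let it be twice the kernel vector of $D$ given above, or the scalar $2$ if $N_\tau=0$. Then $g=0$ at $w^*$, so $Q(w^*)\le6-12=-6$. On the other hand, strong convexity gives

$$Q(w^*)\ge Q(w)-\tfrac12\|w^*-w\|+\tfrac12\|w^*-w\|^2\ge-4-\tfrac18,$$

a contradiction. □

**Proof of Proposition 6.3.** Put

$$c_0:=\frac1{3(24C_0)^2},\qquad\rho:=\frac{24C_0\varepsilon}L,\qquad W:=\Big\lfloor\frac{c_0L\Delta}{M\varepsilon^2}\Big\rfloor .$$

By (6.1), $W\ge1$ and $T=3MW\le L\Delta/(24C_0\varepsilon)^2$. For a matrix $U$ with orthonormal columns $u_1,u_2,\dots$, let

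$$f(x):=24\varepsilon\rho\,(g_0,g)(U^Tx/\rho).$$

By Lemma 6.5(a) and (6.1), this map satisfies (2.1)(b) and (2.1)(c). Suppose that $x$ is orthogonal to the last column of $U$. By Lemma 6.5(c), all subgradients of $F=h_P\circ f$ at distance less than $\rho$ from $x$ have norm at least $6\varepsilon$. By Lemma 2.3, $x$ is not ε-stationary.

Now take a method that uses at most $R$ evaluations, where $R\le WM(N+1)/2$. We construct $f$ while the method runs. Treat its output as one more query, and append zero queries until the construction is finished.

Fix $u_1$, which determines the clock value of every query. Say that a query is *aimed* at window $e$ if this value lies in $(3eM,3eM+3M)$. After receiving query $r$, create coordinate $r+1$ as follows.

- Choose $u_{r+1}$ orthogonal to $u_1,\dots,u_r$ and to the vectors $x$ and $d$ of all queries so far. This is possible because $n\ge3(1+T(N+2))$.
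- If the coordinate begins the middle third of a window, make that window long when $N\ge1$ and at most $K=MN$ queries have been aimed at it. Otherwise make it short.
- Run a separate copy of the hiding rule for each long window. Show it the constraint part of the vector $y$ of every query aimed at that window, including the earlier ones, until its last column has been delivered. Request a column whenever a coordinate $w_{t,j}$ with $j\ge1$ is created.

The middle third of a long window has $M(N+2)\le3K$ coordinates, so its rule is shown at most $4K$ vectors.

We check that the answer to query $r$ does not depend on later choices. Both $U^Tx$ and $U^Td$ are supported on the first $r$ coordinates. Lemma 6.5(b) therefore settles the part of the answer involving $g_0$.

Write $g=\sum_l\phi_l(\xi)V^l$, where $V^l$ is the column requested with coordinate $l$. For $l\ge r+2$, the function $\phi_l$ vanishes on the span of the first $r$ coordinates. Thus the value and the forward derivative of $g$ involve only columns already chosen. The adjoint product is $\sum_l\langle V^l,y\rangle\nabla\phi_l(\xi)$. Its terms with $l\le r$ are supported on the first $r$ coordinates. For $l>r$, either the query is not aimed at the window of $l$, and $\nabla\phi_l(\xi)=0$, or it is, and $\langle V^l,y\rangle=0$. Hence all answers agree with the final map $f$.

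Finally, if $N\ge1$, each short window accounts for more than $K$ of the $R+1$ queries. So in all cases the number of coordinates is at least

$$1+2T+WK-R\ge R+2 .$$

The output is therefore orthogonal to the last column of $U$, and the method fails. Since $WM\ge c_0L\Delta/(2\varepsilon^2)$ and $N+1\ge(\eta M)^{2/3}/64$, the result follows. □

**Remark.** The proof uses ε-stationarity only through the conclusion of Lemma 2.3. The lower bounds therefore also hold for the criterion based on the Moreau envelope.

Given a normalized norm on $\mathbb R^m$, define its *$k$-fold average* on matrices $Z=(Z_1,\dots,Z_k)\in\mathbb R^{m\times k}$ by

$$\|Z\|_{\nu,k}:=\frac1k\sum_{l=1}^k\|Z_l\|_\nu .$$

This is the penalty for $k$ blocks of constraints of the same kind. By Lemma 3.2(b), its index is again $\sigma_\nu$.

**6.7 Lemma.** *There is an absolute constant $c_1\le1$ such that, if $k\ge20MN$, every norm $P\ge\|\cdot\|_{\nu,k}$ has an $(M,N,\eta)$ hiding rule with $\eta=c_1\sigma_\nu(M)/M$.*

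**Proof.** By Kashin's theorem [10], $\mathbb R^k$ has a subspace $X$ of dimension at least $k/2$ on which $\|u\|_1\ge c\sqrt k\|u\|$. Take $z^1,\dots,z^M$ and $\beta$ from Lemma 3.2(d).

Suppose that column $r$ is requested, and let $j=j(r)$ be its group. Let $X'$ consist of the vectors in $X$ that are orthogonal to the previously chosen $u^1,\dots,u^{r-1}$ and to $y^Tz^j$ for every matrix $y$ shown so far. Then $\dim X'\ge k/2-5MN\ge k/4$. Choose a vertex $u^r$ of the polytope $X'\cap[-1,1]^k$. At least $k/4$ of its entries are $\pm1$. Deliver the element $N^{-1/2}z^j(u^r)^T$ of $\mathbb R^{m\times k}$.

Property (1) holds by construction, and (2) follows from $\sum_j(z^j_i)^2\le1$. For (3), fix $j$ and choose $y^*\in B_\nu^0$ with $\langle y^*,z^j\rangle\ge\beta/2$. Since the $u^r$ are orthogonal and lie in $X$,

$$P(V\alpha)\ge\frac1{k\sqrt N}\Big\|\sum_r\alpha_r\langle y^*,z^{j(r)}\rangle u^r\Big\|_1\ge\frac{c\beta}{4\sqrt N}\Big(\sum_{j(r)=j}\alpha_r^2\Big)^{1/2}\ge\frac{c\beta}4|\bar\alpha_j| .\qquad\square$$

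**6.8 Theorem.** *Let $\|\cdot\|_\nu$ be any normalized norm on $\mathbb R^m$. Assume* (6.1) *and $k\ge(G/\varepsilon)^{5/3}$. Then, for $P=\|\cdot\|_{\nu,k}$,*

$$c\,\frac{L\Delta}{\varepsilon^2}\,\sigma_\nu(\lceil G/\varepsilon\rceil)^{2/3}\le\mathscr E(h_P)\le C\,\frac{L\Delta}{\varepsilon^2}\,\sigma_\nu(\lceil G/\varepsilon\rceil)^{2/3}\log^{4/3}(2mk).$$

*The lower bound holds for every norm $P$ between $\|\cdot\|_{\nu,k}$ and the entrywise maximum norm.*

**Proof.** The function $h_P$ is 1-Lipschitz in the norm $\frac12(|z_0|+\|Z\|_{\nu,k})$, whose index is $\frac12(\sqrt M+\sigma_\nu(M))\le\sigma_\nu(M)$. The upper bound is Theorem 5.3 with $M=\lceil G/\varepsilon\rceil\le2L\Delta/\varepsilon^2$.

For the lower bound take $M=\lfloor c_0G/\varepsilon\rfloor$ and $\eta=c_1\sigma_\nu(M)/M$ in Proposition 6.3. Then $20MN\le M^{5/3}\le k$, so Lemma 6.7 applies. By Lemma 3.2(a), $\sigma_\nu(M)\ge c\,\sigma_\nu(\lceil G/\varepsilon\rceil)$. □

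## 7. Examples

### Penalty functions and minimax problems

For $1\le q\le\infty$, let $\|z\|_{(q)}:=m^{-1/q}\|z\|_q$ be the normalized $\ell_q$ norm, and put

$$\bar q:=\max\{q,2\},\qquad\theta:=\tfrac23(1-1/\bar q).$$

For vectors feasible in Definition 3.1, Hölder's inequality gives $\sum_j\|z^j\|_{(q)}\le\sum_j\|z^j\|_{(\bar q)}\le M^{1-1/\bar q}$. Thus $\sigma(M)^{2/3}\le M^\theta$ for this norm. To cover every value of $m$ when $q>2$, we need a second hiding rule.

**7.1 Lemma.** *If $m\ge2$ and $m\ge14K\log_2m$, there is a rule delivering $K$ columns in $\mathbb R^m$, with properties* (1) *and* (2) *of Definition 6.2, such that $\sqrt2V$ contains a $K\times K$ identity submatrix.*

**Proof.** We construct $\sqrt2V$. Maintain a subspace $X\subset\mathbb R^m$ and a set $I$ of rows, initially $\mathbb R^m$ and $\{1,\dots,m\}$. Let $\Pi_I$ be the principal submatrix, indexed by $I$, of the orthogonal projector onto $X$. The *potential* $\det\Pi_I$ starts at one and never exceeds one. Two operations are used, and both keep it positive.

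*Imposing a linear condition on $X$.* This replaces $\Pi_I$ by a positive semidefinite matrix of the form $\Pi_I-uu^T$. The eigenvalues of $\Pi_I$ are at most one. By interlacing, the product of the $|I|-1$ largest eigenvalues of the new matrix is therefore at least $\det\Pi_I$, and so is the sum of its principal minors of order $|I|-1$. We can thus delete one index from $I$ so that the new potential is at least $1/m$ times the old one.

*Producing a column.* Take any $i\in I$. Let $v$ be the shortest vector in $X$ that equals one in row $i$ and zero in the other rows of $I$. Then

$$\|v\|^2=(\Pi_I^{-1})_{ii}=\det\Pi_{I\setminus\{i\}}/\det\Pi_I .$$

Delete $i$ from $I$, which multiplies the potential by $\|v\|^2\ge1$. If $\|v\|^2>2$, discard $v$ and try again. Otherwise deliver $v$, and call $i$ its pivot.

Whenever a vector is shown, impose orthogonality to it. Whenever the sum of squares of the delivered entries in a row reaches one, impose that this row vanish on $X$.

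Delivered entries have absolute value at most one, so no row has a sum of squares above two. A pivot row vanishes in earlier columns because it was still in $I$, and in later columns because of the condition imposed on it. This gives the identity submatrix.

The delivered columns have total squared norm at most $2K$, so at most $4K+2K$ conditions are imposed. Each discard at least doubles the potential, so there are at most $6K\log_2m$ discards. At most $7K+6K\log_2m<m$ indices are deleted, and $I$ is never exhausted. □

**7.2 Theorem.** *Assume* (6.1), *and let $m\ge2$ and $1\le q\le\infty$. Let $h$ be one of the penalty functions*

$$\tfrac12(z_0+\|z\|_{(q)}),\qquad\tfrac12(z_0+\|z_+\|_{(q)})\qquad(z\in\mathbb R^m),$$

*or let $q=\infty$ and $h(z)=\max_iz_i$. Put $\Gamma:=\min\{(G/\varepsilon)^\theta,\,m^{\theta/(1+\theta)}\}$. Then*

$$\frac c{\log(2m)}\,\frac{L\Delta}{\varepsilon^2}\,\Gamma\le\mathscr E(h)\le C\log^{4/3}(2m)\,\frac{L\Delta}{\varepsilon^2}\,\Gamma .$$

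*For $q\le2$ both logarithmic factors may be omitted.*

**Proof.** The upper bounds follow from Theorem 5.3 with $M=\lceil\min\{G/\varepsilon,m^{1/(1+\theta)}\}\rceil$. For $q\le2$ the last assertion of that theorem applies, because $\frac14(|z_0|+\|z\|_{(q)})^2\le\frac12z_0^2+\frac12\|z\|_{(2)}^2$.

We prove the lower bound first for $P=\|\cdot\|_{(q)}$, allowing $m\ge1$. If $q\le2$, then $P$ dominates the $m$-fold average of the absolute value, whose index is $\sqrt M$. Take $M=\lfloor\min\{c_0G/\varepsilon,m^{3/4}\}\rfloor$ and $\eta=c_1M^{-1/2}$ in Proposition 6.3. Then $20MN\le M^{4/3}\le m$, so Lemma 6.7 supplies the rule.

If $q>2$, put $\lambda:=\lceil\log_2(2m)\rceil\le m$ and take

$$M=\big\lfloor\min\{c_0G/\varepsilon,\,(m/\lambda)^{1/(1+\theta)}\}\big\rfloor,\qquad\eta=\tfrac18(M\lambda)^{-1/q}.$$

Then $N\le M^\theta/64$, so $m':=14MN\lambda\le m$. If $N\ge1$, apply Lemma 7.1 in $\mathbb R^{m'}$, repeat each row $\lfloor m/m'\rfloor$ times, and fill up with zero rows. Shown vectors are passed to the rule after summing their entries over the copies of each row. The identity submatrix gives

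$$\|V\alpha\|_{(q)}\ge\frac{\|\alpha\|_q}{\sqrt2\,(2m')^{1/q}}\ge\frac{|\bar\alpha_j|}{\sqrt2\,(28M\lambda)^{1/q}}\ge\eta|\bar\alpha_j| .$$

Proposition 6.3 applies, and $(\eta M)^{2/3}\ge c\Gamma/\lambda$.

For the second penalty function, use a test map $g$ with $\lfloor m/2\rfloor$ components. Take $(g,-g)$ as constraints, with one zero component if $m$ is odd. The penalty is then a norm of $g$ lying between $\frac13\|g\|_{(q)}$ and $\|g\|_\infty$, so the same argument applies with $\eta/3$. For the maximum, use the components $\frac12(g_0\pm g_i)$, together with $\frac12g_0$ if $m$ is odd. Their maximum is $\frac12(g_0+\|g\|_\infty)$. In both cases an evaluation of the new map is obtained from one evaluation of $(g_0,g)$. □

### The mean of the largest residuals

For $0<\alpha\le1$, let

$$P(z):=\max\{\langle y,z\rangle:\|y\|_1\le1,\ \|y\|_\infty\le1/(\alpha m)\}.$$

This is the mean of the largest fraction $\alpha$ of the numbers $|z_i|$, also known as their conditional value at risk. Since $P\le\alpha^{-1/2}\|\cdot\|_{(2)}$, its index is at most $\min\{M,\sqrt{M/\alpha}\}$.

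Now let $M=\lceil G/\varepsilon\rceil$ and $m=m_0k$, where $m_0:=\min\{M,\lfloor1/\alpha\rfloor\}$ and $k\ge(G/\varepsilon)^{5/3}$. Then $P$ dominates the $k$-fold average of the maximum norm on $\mathbb R^{m_0}$. Taking $\lfloor M/m_0\rfloor$ scaled copies of each coordinate vector shows that the index of this maximum norm is at least $\sqrt{m_0M/2}$. Under (6.1), Theorems 5.3 and 6.8 therefore determine $\mathscr E(h_P)$, up to a logarithmic factor, as

$$\frac{L\Delta}{\varepsilon^2}\min\Big\{\Big(\frac G\varepsilon\Big)^{2/3},\ \Big(\frac G{\alpha\varepsilon}\Big)^{1/3}\Big\}.$$

**Remark.** The lower bounds do not cover randomized methods. For a general norm we have proved optimality only for averages of many copies. Procedure 4.2 solves convex subproblems exactly in the known data, and we make no claim about their arithmetic cost.

## References

[1] A. Ben-Tal and A. Nemirovski, "Non-Euclidean restricted memory level method for large-scale convex optimization", *Mathematical Programming* 102 (2005) 407–456.

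[2] D.P. Bertsekas and S.K. Mitter, "A descent numerical method for optimization problems with nondifferentiable cost functionals", *SIAM Journal on Control* 11 (1973) 637–652.

[3] C.G. Broyden, J.E. Dennis and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

[4] J.V. Burke, "Descent methods for composite nondifferentiable optimization problems", *Mathematical Programming* 33 (1985) 260–279.

[5] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184 (2020) 71–120.

[6] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming", *SIAM Journal on Optimization* 21 (2011) 1721–1739.

[7] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps", *Mathematical Programming* 178 (2019) 503–558.

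[8] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving zero-sum games with fewer matrix-vector products", arXiv:2509.04426 (2025).

[9] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity", arXiv:2601.02347 (2026).

[10] B.S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions", *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41 (1977) 334–351.

[11] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games", arXiv:2412.06990.

[12] K. Madsen, "Minimax solution of non-linear equations without calculating derivatives", *Mathematical Programming Study* 3 (1975) 110–126.

[13] A.S. Nemirovsky, "Information-based complexity of linear operator equations", *Journal of Complexity* 8 (1992) 153–175.

[14] S. Pan, T. Zheng and J. Li, "Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization", arXiv:2609.14235 (2026).

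[15] A. Pietsch, "Absolut p-summierende Abbildungen in normierten Räumen", *Studia Mathematica* 28 (1967) 333–353.

[16] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[17] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms", *IEEE Transactions on Signal Processing* 67 (2019) 5912–5928.

[18] K.K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, "Efficient algorithms for smooth minimax optimization", *Advances in Neural Information Processing Systems* 32 (2019).

[19] Q. Wu, Z. Gu and J. Yang, "Lower bounds for nonconvex-concave minimax optimization", arXiv:2609.14233 (2026).
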